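# Posterior Sampling Is Nearly Optimal for Every Complement-Independent Target

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian algorithm execution (BAX) infers the output of a base algorithm on an expensive function from few evaluations. Cheng et al. proposed PS-BAX, which runs the base algorithm on posterior samples, and proved that it converges when the target set is complement-independent. We show that this condition alone makes posterior sampling nearly as efficient as the best high-confidence policy, under every Gaussian process prior on a finite domain. Suppose target sets have at most $k$ points and such a policy uses $T$ evaluations. Without noise, evaluating each sampled set in full identifies the target in $O((T+k)\log(1+1/\lambda))$ rounds, where $\lambda$ measures the conditioning of the prior. With noise, pooling $O(k)$ sampled sets gives a method that needs $T\,\mathrm{poly}(k)$ evaluations up to logarithmic factors, at any fixed noise level and accuracy. The logarithm in the first bound is nearly tight. Against policies with only constant confidence, the noise-free method can be exponentially slower.

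## 1 Introduction

Experiments on an expensive function $f$ often aim at a set of inputs, such as the best $k$ designs or the edges of a shortest path. BAX [11] describes this *target set* as the output of a base algorithm and uses a prior on $f$ to decide where to evaluate.

Cheng, Astudillo, Desautels and Yue [3] proposed a simple method for such problems. PS-BAX runs the base algorithm on one posterior sample and evaluates a point of the resulting set. They proved that it is consistent whenever the target is *complement-independent*, and found it competitive in experiments with more expensive methods.

Consistency does not explain these experiments, since uniform sampling is also consistent on a finite domain. The purpose of BAX is to find the target while leaving most of $f$ unknown. The appropriate benchmark is therefore the best adaptive policy for the given prior and target. That policy can plan far ahead, inspect the base algorithm, and exploit correlations by evaluating points that never belong to a target set.

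We show that posterior sampling can approach this benchmark using the base algorithm only as a black box. The target need not optimize any objective, and it may depend on $f$ in an arbitrarily irregular way. We contribute the following.

- Without noise, PS-BAX with whole-set evaluations needs only logarithmically more rounds than the best high-confidence policy needs evaluations to find and evaluate the target (Theorem 1).
- With noise, neither PS-BAX nor its information-based counterpart has such a guarantee. We give a pooled version whose cost is nearly linear in the optimal budget (Theorem 2).
- In the noise-free result, the logarithm is nearly tight and the high-confidence requirement is necessary (Theorem 3).

## 2 Related Work

Neiswanger et al. [11] introduced BAX and the information-gain method INFO-BAX. The closest work to ours is [3], whose guarantee is asymptotic. For optimization, regret bounds for posterior sampling under Gaussian process (GP) priors are well developed [12, 16]. They typically depend on the kernel's maximal information gain [15], and do not compare with the optimal policy.

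Sellke and Valiant [13] make such a comparison for independent arms. They prove the conjecture of Guha and Munagala [7] that Thompson sampling makes at most twice as many mistakes as any policy. Like them, we compare two exchangeable copies of the unknown function. Their proof orders the best arms by score and swaps unobserved arms between the copies. Neither step is available for general targets and correlated priors.

Near-optimal Bayesian active learning is possible over an explicit list of hypotheses [2, 6], or under splitting conditions [17]. Blanc, Lange and Tan [1] treat black-box Boolean functions of independent bits, losing a factor proportional to the total influence. Katz-Samuels et al. [9] give near-optimal pure exploration algorithms for linear objectives. We know of no earlier comparison with the optimal policy for general complement-independent targets.

Complement-independence has the same form as the no-clash condition in machine teaching [10] and the weak axiom of revealed preference. We also borrow the log-determinant potential of GP bandits [15], exponential weights [4], and the stopping rule of query by committee [5].

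## 3 Near-Optimal Algorithm Execution via Posterior Sampling

**Problem Setting** The domain $\mathbb X$ has $N\ge2$ points. A base algorithm $\mathcal A$ defines a Borel map from functions $f:\mathbb X\to\mathbb R$ to sets $\mathcal O(f)\subset\mathbb X$ of size at most $k$, where $1\le k\le N$. There are $M\le(N+1)^k$ possible outputs. A *policy* chooses evaluations adaptively, possibly at random, and then returns a set. Its computation is unrestricted.

**Definition 1** ([3]). The target is *complement-independent* if $\mathcal O(f)=\mathcal O(f')$ whenever $f$ and $f'$ agree on $\mathcal O(f)\cup\mathcal O(f')$.

With fixed tie-breaking, examples include maximizers, top-$k$ sets, level sets and shortest paths. The set of points queried by any deterministic algorithm is another example. The class also contains targets that maximize no score of the selected values. For instance, on two points we may return $\{1\}$ or $\{2\}$ according to the sign of $f(1)f(2)$.

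**Probabilistic Model** We draw $f$ from a GP prior, scaled so that all variances are at most one. Evaluations have independent $\mathcal N(0,\sigma^2)$ noise, and $\mathcal D_i$ denotes the first $i$ observations. Probabilities include the draw of $f$ unless stated otherwise. Let $H\le\log M$ be the prior entropy of $\mathcal O(f)$.

Let $\lambda$ be the smallest positive eigenvalue of any principal submatrix of the prior correlation matrix, omitting points of zero variance. For a nonsingular prior, this is simply the smallest eigenvalue of that matrix.

**Shortcomings of the Existing Rules** PS-BAX evaluates the point of largest variance in a sampled target set. INFO-BAX, in the form implemented in [3], maximizes the average information about the values of $f$ on a sampled target set.

**Proposition 1.** *There are complement-independent instances with the following properties.*

*(a) With $\sigma=0$ and $k=2$, one evaluation determines the target, but PS-BAX needs $\Omega(\sqrt N)$ evaluations to succeed with probability $1/2$.*

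*(b) With $\sigma=1$, $k=1$, $N=3$ and any prescribed $n$, a constant number of evaluations gives error below $0.01$. Both PS-BAX and INFO-BAX have error above $0.49$ after $n$ evaluations.*

**Whole-Set PS-BAX** Without noise, it suffices to evaluate the entire sampled set. For singleton targets, this is PS-BAX with a stopping rule.

> **Algorithm 1** (noise-free, with an integer parameter $L\ge1$)
> 1. Let $S$ be the set of points with zero posterior variance.
> 2. Run $\mathcal A$ on posterior samples until an output $X\not\subset S$ appears, drawing at most $L$ samples.
> 3. If one appears, evaluate $f$ on $X\setminus S$ and go to step 1. Otherwise return the last output.

Let $R\le N$ be the number of rounds in which evaluations occur. There are at most $kR$ evaluations.

**Pooled PS-BAX** With noise, the useful points may lie outside every target set. We score each point by how much of its variance is explained by several sampled sets together.

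> **Algorithm 2** (noisy, with budget $n$)
>
> Start with $G\equiv0$. For $i=1,\dots,n$:
> 1. Draw $x_i$ with probability proportional to $e^{G(x)}$.
> 2. Run $\mathcal A$ on $r=16k$ independent posterior samples. Let $U_i$ be the union of the outputs.
> 3. Add $g_i(x)=\operatorname{Var}[f(x)\mid\mathcal D_{i-1}]-\operatorname{Var}[f(x)\mid\mathcal D_{i-1},f|_{U_i}]$ to each $G(x)$.
> 4. Evaluate $f$ at $x_i$.
>
> Return the most probable target set under the final posterior.

**Discussion** Consider a good policy that our algorithm never sees. To be confident in its answer, it must rule out the configurations of values that would make a rival set the target. These configurations may be very rare. Under a Gaussian prior, however, making a rare event much rarer requires a substantial change of mean or variance. The policy must therefore know something substantial about a typical sampled set. Evaluating that set acquires part of what the policy knows, and a policy with few evaluations knows only a limited amount.

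**Computational Efficiency** Algorithm 1 runs $\mathcal A$ at most $L(R+1)$ times and optimizes no acquisition function. Algorithm 2 uses $16k$ runs and one GP conditioning step per iteration. Returning the output on a final posterior sample avoids computing the most probable set and at most doubles the error. Neither algorithm needs the optimal policy or its budget.

**Near-Optimality** Our first result concerns exact evaluations. All proofs are in the appendices.

**Theorem 1.** *Let $\sigma=0$ and let the target be complement-independent. Suppose some policy uses $T$ evaluations in expectation and errs with probability at most $\delta$. Then, for every $p\ge2$, Algorithm 1 satisfies*
$$\mathbf E R\le16p\,(T+k)\log(1+1/\lambda)+6LMN\,\delta^{1-1/p}.$$
*Its error probability is at most $\mathbf ER/L$.*

Let $T^*(\delta)$ be the infimum of the expected number of evaluations over policies with error at most $\delta$. Taking $p=2$ gives the following.

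**Corollary 1.** *With $L=\lceil N/\varepsilon\rceil$ and $\delta=(LMN)^{-2}$, Algorithm 1 errs with probability at most $\varepsilon$, and*
$$\mathbf ER\le32\,(T^*(\delta)+k)\log(1+1/\lambda)+6.$$

With noise, near-ties can make a very small error probability expensive for every policy. We therefore allow the comparison policy to *abstain* on difficult functions. Define
$$\Gamma_n=(1+\sigma^{-2})\left(\log N+k^4(1+H)\log(1+n/\sigma^2)\right).$$

**Theorem 2.** *Let $\sigma>0$ and $\varepsilon\in(0,1)$, and let the target be complement-independent. Suppose some policy uses at most $T$ evaluations, abstains with probability at most $\alpha$, and returns a wrong set with probability at most*
$$\delta=\Lambda^{-2k}\left(\frac{\varepsilon}{2^{k+7}M^2}\right)^{258},\qquad \Lambda=1+T/\sigma^2.$$
*Then Algorithm 2 errs with probability at most $2\alpha+\varepsilon+C\,\Gamma_nT/n$, where $C$ is an absolute constant.*

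Here $\log(1/\delta)=O(k\log(N\Lambda/\varepsilon))$. If a policy is valid for every $f$, as in fixed-confidence pure exploration, repetition supplies this confidence.

**Corollary 2.** *Suppose instead that the policy returns a wrong set with probability at most $1/10$ for every fixed $f$. Then Algorithm 2 errs with probability at most*
$$10\alpha+2\varepsilon+C'k\log(N\Lambda/\varepsilon)\,\Gamma_nT/n,$$
*where $C'$ is an absolute constant.*

The noisy bounds involve neither $\lambda$ nor the kernel's information gain.

## 4 Hard Instances

Corollary 1 loses a logarithm, and it compares with policies more confident than Algorithm 1 itself. Both features are needed.

**Theorem 3.** *Let $\sigma=0$ and $L\ge N$. For every large $\ell$, there are complement-independent instances of each of the following kinds.*

*(a) We have $k=3$ and $T^*(e^{-\ell^2/4})\le1$, and both $\log N$ and $\log(1/\lambda)$ are $O(\ell)$. Yet $\mathbf ER=\Omega(\ell/\log\ell)$.*

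*(b) For any given $\delta\in(0,1/10)$, both $k$ and $T^*(\delta)$ are $O(\ell^4/\delta^3)$, and both $\log N$ and $\log(1/\lambda)$ are $O(\ell+\log(1/\delta))$. Yet $\mathbf ER=\Omega(2^{\ell/2})$.*

**Summary of Findings** In (a), one evaluation reveals a hidden real number, while sampled targets reveal only a few of its digits at a time. The dependence on $\lambda$ in Corollary 1 is thus tight up to a factor of $\log\log(1/\lambda)$.

In (b), a policy can dismiss many rival sets because the events that favor them nearly coincide. A single sampled set carries almost no information about this coincidence. Taking $\delta=2^{-\ell/10}$ shows that Corollary 1 fails even when $\delta$ is a small inverse power of $N$.

## 5 Conclusion

Complement-independence was introduced as a condition for consistency. Under Gaussian priors, it also lets posterior sampling nearly match the best high-confidence policy.

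Our bounds are most informative when $k$ is small relative to $N$, so they say little about large level sets. They assume a finite domain, a well-specified prior and exact posterior samples. We do not claim that the constants or the powers of $k$ in Theorem 2 are optimal.

## A Notation

In the analysis, we run the comparison policy on the same $f$ as our algorithm, with independent noise and randomness. Its transcript $\tau$ contains its random seed, its observations and its answer $\hat X$. Let $\mathcal F$ be our algorithm's history at the start of a round, and write $\mathbf P_{\mathcal F}$ and $\mathbf E_{\mathcal F}$ for conditioning on it.

Each procedure selects points using only its own observations and randomness. Conditioning on $\mathcal F$, or on $(\mathcal F,\tau)$, therefore gives the usual GP posterior for the observations involved. Given $\mathcal F$, write
$$f(x)=\mu(x)+\langle a_x,\theta\rangle,\qquad\theta\sim\mathcal N(0,I),\qquad|a_x|\le1.$$
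For $X\subset\mathbb X$, let $P_X$ be the orthogonal projection onto $V_X=\operatorname{span}\{a_x:x\in X\}$. Then $f|_X$ and $P_X\theta$ determine each other.

Given $(\mathcal F,\tau)$, we have $\theta\sim\mathcal N(m,\Sigma)$ with $0\preceq\Sigma\preceq I$. We measure what the policy knows about $X$ by
$$s(X)=\operatorname{tr}\big(P_X(I-\Sigma)\big).$$
Sets defined below by quantifying over functions are analytic or coanalytic, and hence universally measurable.

## B Proof of Theorem 1

We need two lemmas. The first says that a small change in a Gaussian law cannot remove a rare event.

**Lemma 1.** *Let $\gamma=\mathcal N(0,I)$ and $\nu=\mathcal N(m,\Sigma)$, with $0\preceq\Sigma\preceq I$ and $\operatorname{tr}(I-\Sigma)+|m|^2\le1/(2p)$. Then $\gamma(B)\le\sqrt e\,\nu(B)^{1-1/p}$ for every measurable $B$.*

*Proof.* Diagonalize $\Sigma$, with eigenvalues $1-d_i$, so that $pd_i\le1/2$. Gaussian integration gives
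$$\int\Big(\frac{d\gamma}{d\nu}\Big)^pd\nu=\prod_i\frac{(1-d_i)^{p/2}}{\sqrt{1-pd_i}}\exp\frac{p(p-1)m_i^2}{2(1-pd_i)}\le\prod_ie^{pd_i+p^2m_i^2}\le e^{p/2}.$$
Apply Hölder's inequality. ∎

We may assume that $\hat X$ is a possible output of $\mathcal A$. Let the policy finish by evaluating $\hat X$. Its set $Q$ of evaluated points then contains $\hat X$, and $\mathbf E|Q|\le T+k$.

**Lemma 2.** *Let $s_i$ be the value of $s(X)$ for the set evaluated in round $i$. Then $\sum_{i\le R}s_i\le2|Q|\log(1+1/\lambda)$.*

*Proof.* Let $a_x^0$ be the prior feature vectors. Normalize the nonzero ones to unit length, which changes no spans. We may take $a_x$ to be the projection of $a_x^0$ orthogonal to $\{a_y^0:y\in S\}$. Let $A$ have columns $a_x$ for $x\in Q$. Then $I-\Sigma=P_Q$ projects onto the range of $A$.

A vector $v$ in this range lies in the span of $\{a_x^0:x\in S\cup Q\}$ and is orthogonal to $a_x^0$ for $x\in S$. Hence
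$$|A^\top v|^2=\sum_{x\in S\cup Q}\langle a_x^0,v\rangle^2\ge\lambda|v|^2.$$
It follows that $A(\lambda I+A^\top A)^{-1}A^\top\succeq P_Q/2$.

Evaluating $X$ replaces $A^\top A$ by $A^\top A-A^\top P_XA$. By concavity, the potential $\log\det(I+A^\top A/\lambda)$ decreases by at least
$$\operatorname{tr}\big((\lambda I+A^\top A)^{-1}A^\top P_XA\big)\ge s(X)/2.$$
The potential is nonnegative. By Hadamard's inequality, it starts at no more than $|Q|\log(1+1/\lambda)$. ∎

*Proof of Theorem 1.* Fix the start of a round and let $\rho=\mathbf P_{\mathcal F}(\mathcal O(f)\not\subset S)$. The round makes evaluations with probability $c=1-(1-\rho)^L$, and
$$L\rho(1-\rho)^L\le c\le L\rho.$$

**Error probability.** Posterior samples agree with $f$ on $S$. If the algorithm stops and $\mathcal O(f)\subset S$, complement-independence makes its answer correct. It therefore stops incorrectly in this round with probability at most $\rho(1-\rho)^L\le c/L$. Summing over rounds gives $\mathbf ER/L$.

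**Comparing two functions.** Write $f\rhd g$ if some function $h$ satisfies
$$\mathcal O(h)=\mathcal O(f),\qquad h=f\text{ on }\mathcal O(f),\qquad h=g\text{ on }\mathcal O(g).$$
If $f\rhd g$ and $g\rhd f$, the two witnesses agree on the union of their outputs. Hence $\mathcal O(f)=\mathcal O(g)$.

Assume $\rho>0$. Let $g$ be a posterior sample conditioned on $\mathcal O(g)\not\subset S$, independent of $(f,\tau)$ given $\mathcal F$. Let $E$ be the event that $\mathcal O(f)=\mathcal O(g)$ or $f\rhd g$ fails. Then
$$\mathbf P_{\mathcal F}(E)\ge1/2.\tag{1}$$
Indeed, if $\mathcal O(f)\subset S$, then $h=g$ witnesses $g\rhd f$, so $E$ holds. Given $\mathcal O(f)\not\subset S$, the two functions are exchangeable, and $E$ holds for at least one of their two orderings.

**The policy must know about the sampled set.** Given $(\mathcal F,\tau)$, call $X$ *informative* if $s(X)+|P_Xm|^2>1/(2p)$. The law of total variance gives $\mathbf E_{\mathcal F}|P_Xm|^2=\mathbf E_{\mathcal F}s(X)$ for each fixed $X$. By independence and Markov's inequality,
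$$\mathbf P_{\mathcal F}(\mathcal O(g)\text{ is informative})\le4p\,\mathbf E_{\mathcal F}s(\mathcal O(g)).\tag{2}$$

Let $B_X$ consist of the vectors $v\in\mathbb R^X$ for which no function $h$ satisfies
$$\mathcal O(h)=\hat X,\qquad h=f\text{ on }\hat X,\qquad h|_X=v.$$
This set is determined by $\tau$. If $f|_X\in B_X$, the policy is wrong. Let $\delta_\tau=\mathbf P(\hat X\ne\mathcal O(f)\mid\mathcal F,\tau)$. If $X$ is not informative, Lemma 1 applied on $V_X$ gives
$$\mathbf P(g|_X\in B_X\mid\mathcal F,\tau)\le\sqrt e\,\delta_\tau^{1-1/p}/\rho.\tag{3}$$

Suppose that $E$ holds, the policy is correct, and $X=\mathcal O(g)$ is not informative. Then $X\ne\hat X$, since $X\subset Q$ would give $s(X)=\dim V_X\ge1$. Thus $f\rhd g$ fails, which means $g|_X\in B_X$.

Put $\delta_{\mathcal F}=\mathbf E_{\mathcal F}\delta_\tau$. Combining (1)–(3), summing over the $M$ outputs and applying Jensen's inequality yields
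$$\frac12\le4p\,\mathbf E_{\mathcal F}s(\mathcal O(g))+\delta_{\mathcal F}+\frac{\sqrt e\,M}{\rho}\,\delta_{\mathcal F}^{1-1/p}.$$

**Summing over rounds.** Multiply by $c\le\min(1,L\rho)$ to obtain
$$c/2\le4pc\,\mathbf E_{\mathcal F}s(\mathcal O(g))+3LM\delta_{\mathcal F}^{1-1/p}.$$
Given that the round makes evaluations, its set has the law of $\mathcal O(g)$ and is conditionally independent of $\tau$. Only the first $N$ rounds can make evaluations. Summing over them and applying Jensen's inequality again,
$$\mathbf ER/2\le4p\,\mathbf E\sum_{i\le R}s_i+3LMN\delta^{1-1/p}.$$
Lemma 2 completes the proof. ∎

## C Proofs of Theorem 2 and Corollary 2

Now $Q$ is the multiset of at most $T$ points evaluated by the policy, and
$$\Sigma^{-1}=I+\sigma^{-2}\sum_{x\in Q}a_xa_x^\top.$$
In particular,
$$\Sigma\succeq I/\Lambda,\qquad I-\Sigma\preceq\sigma^{-2}\sum_{x\in Q}a_xa_x^\top.\tag{4}$$

We will see that two confident runs with different answers must both know some linear combination of the values on those answers. The next lemma eliminates one run's own answer from such combinations.

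**Lemma 3.** *Let $V_0,\dots,V_r$ be subspaces of dimension at most $k$, and let $0\preceq\Sigma_j\preceq I$. Put $W_j=\sum_{l\ne j}V_l$, and let $s_j$ be the trace of the compression of $I-\Sigma_j$ to $W_j$. Suppose that, for $2k$ indices $j\ge1$, we have $s_j\le1/4$ and there is a unit vector $b_j\in V_0+V_j$ with*
$$b_j^\top(\Sigma_0+\Sigma_j)b_j\le1/64.\tag{5}$$
*Then $s_0\ge1/2$.*

*Proof.* For a unit vector $v\in W_j$, Cauchy–Schwarz gives
$$|\langle v,b_j\rangle|\le|v^\top(I-\Sigma_j)b_j|+|v^\top\Sigma_jb_j|\le\tfrac12+\tfrac18.$$
The other $b_l$ lie in $W_j$, so the squared distance from $b_j$ to their span exceeds $1/2$. The Gram matrix $K$ of the $2k$ vectors therefore satisfies $\operatorname{tr}K^{-1}<4k$. Fewer than $k/2$ of its eigenvalues are below $1/8$.

The positive semidefinite matrix $K'=(b_j^\top\Sigma_0b_l)_{j,l}$ has trace at most $k/32$. Fewer than $k/2$ of its eigenvalues exceed $1/16$.

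Write $b_j=u_j+v_j$ with $u_j\in V_0$ and $v_j\in V_j$. The equation $\sum_jc_ju_j=0$ imposes at most $k$ linear conditions on $c\in\mathbb R^{2k}$. Some nonzero solution is thus orthogonal to the eigenvectors of all the exceptional eigenvalues above. The vector $b=\sum_jc_jb_j$ lies in $W_0$ and satisfies
$$|b|^2\ge|c|^2/8,\qquad b^\top\Sigma_0b\le|c|^2/16.$$
Hence $s_0\ge b^\top(I-\Sigma_0)b/|b|^2\ge1/2$. ∎

Let $\pi_i$ be the posterior law of $\mathcal O(f)$ after iteration $i$, and let $e_i=1-\max_X\pi_i(X)$. Below, $s(U_i)$ is computed at the start of iteration $i$.

**Lemma 4.** *For every $i$, $\ \mathbf Ee_{i-1}\le2\alpha+\varepsilon+136\,\mathbf Es(U_i)$.*

*Proof.* Given the history $\mathcal F$ before iteration $i$, take independent copies $(\theta_j,\tau_j)$ of $(\theta,\tau)$ for $j=0,\dots,r$. Let $X_j$ be their true targets, and let $(m_j,\Sigma_j)$ be their posterior parameters. Use the notation of Lemma 3 with $V_j=V_{X_j}$. Every $s_j$ has the conditional law of $s(U_i)$.

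A copy is *correct* if its policy returns $X_j$. Call $j\ge1$ a *rival* if copies $0$ and $j$ are correct and $X_j\ne X_0$. A rival is *bad* if no unit vector in $V_0+V_j$ satisfies (5). Let $\zeta$ be the conditional probability that $1$ is a bad rival.

**Bad rivals are rare.** Let $\delta_j$ be the probability, given $(\mathcal F,\tau_j)$, that copy $j$ returns a wrong set. Then $\mathbf E\delta_j\le\delta$.

If $1$ is a rival, $Y=X_0\cup X_1$ is the union of the two returned sets. Fix the transcripts, and let $\nu_j$ be the posterior law of $P_Y\theta_j$. For $j=0,1$, apply $P_Y$ to the set of all $\theta$ whose target is the set returned by copy $j$. By complement-independence, the two images are disjoint. The $j$th has $\nu_j$-measure at least $1-\delta_j$. Cauchy–Schwarz gives
$$\int\sqrt{d\nu_0\,d\nu_1}\le\sqrt{\delta_0}+\sqrt{\delta_1}.\tag{6}$$

Let $S_j$ be the compression of $\Sigma_j$ to $V_Y$. Put $\bar S=(S_0+S_1)/2$ and $\Delta=P_Y(m_0-m_1)$. For a bad rival, $I/128\preceq\bar S\preceq I$. Since $\dim V_Y\le2k$, (4) gives
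$$\int\sqrt{d\nu_0\,d\nu_1}=\frac{(\det S_0\det S_1)^{1/4}}{(\det\bar S)^{1/2}}e^{-\Delta^\top\bar S^{-1}\Delta/8}\ge\Lambda^{-k}e^{-16|\Delta|^2}.\tag{7}$$

Let $Z$ be the maximum of $\exp(|P_{X\cup X'}(m_0-m_1)|^2/8)$ over pairs of possible outputs. The vector $m_0-m_1$ is a conditional expectation of $\theta_0-\theta_1\sim\mathcal N(0,2I)$. Jensen's inequality and $\mathbf Ee^{\chi_d^2/4}=2^{d/2}$ imply $\mathbf EZ\le2^kM^2$.

By (6) and (7), a bad rival forces $\Lambda^kZ^{128}(\sqrt{\delta_0}+\sqrt{\delta_1})\ge1$. Take $z=2^{k+7}M^2/\varepsilon$, so that $\sqrt\delta=\Lambda^{-k}z^{-129}$. Splitting on whether $Z>z$ and using Markov's inequality,
$$\mathbf E\zeta\le2^kM^2/z+2\Lambda^kz^{128}\sqrt\delta\le\varepsilon/64.\tag{8}$$

**Counting rivals.** Let $\eta(X)$ be the conditional probability that a copy is correct with target $X$. Put $\alpha_{\mathcal F}=1-\sum_X\eta(X)$, and let $X^*$ maximize $\eta$. Suppose first that $\alpha_{\mathcal F}\le1/2$.

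With conditional probability at least $e_{i-1}-\alpha_{\mathcal F}$, copy $0$ is correct and $X_0\ne X^*$. Given such a copy, the other indices are rivals independently, each with probability
$$1-\alpha_{\mathcal F}-\eta(X_0)\ge(1-\alpha_{\mathcal F})/2\ge1/4.$$
An integer mean of a binomial distribution is also a median [8]. Since $r=16k$, there are then at least $4k$ rivals with probability at least $1/2$.

When there are $4k$ rivals, Lemma 3 shows that one of the following holds:

- $s_0>1/4$;
- more than $k$ indices $j\ge1$ have $s_j>1/4$;
- more than $k$ rivals are bad.

Markov's inequality gives
$$(e_{i-1}-\alpha_{\mathcal F})/2\le17\,\mathbf P_{\mathcal F}(s_0>1/4)+16\zeta.$$
Therefore $e_{i-1}\le2\alpha_{\mathcal F}+136\,\mathbf E_{\mathcal F}s_0+32\zeta$. This also holds trivially when $\alpha_{\mathcal F}>1/2$. Take expectations and use (8), $\mathbf E\alpha_{\mathcal F}\le\alpha+\delta$ and $2\delta\le\varepsilon/2$. ∎

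It remains to bound the scores collected by the algorithm. Put $B=8k^2\log(1+n/\sigma^2)$.

**Lemma 5.** $\ \mathbf E\sum_{i=1}^ng_i(x_i)\le2(1+\sigma^2)B(1+r^2H)$.

*Proof.* For $|U|\le rk$, express $f|_U$ in coordinates that are independent standard normals under the prior. Let $J_i(U)$ be minus one half of the log determinant of their covariance after $i$ observations. This depends on the data only through $x_1,\dots,x_i$. As in (4), the covariance lies between $I/(1+n/\sigma^2)$ and $I$. Hence $0=J_0\le J_i\le B$.

Let $v\le1$ be the variance of $f(x_i)$ before it is observed. The rank-one covariance update gives
$$J_i(U_i)-J_{i-1}(U_i)=-\frac12\log\Big(1-\frac{g_i(x_i)}{v+\sigma^2}\Big)\ge\frac{g_i(x_i)}{2(1+\sigma^2)}.$$
For a law $\pi$ on outputs, let $F_i(\pi)$ be the mean of $J_i$ on the union of $r$ independent draws from $\pi$. Since $x_i$ and $U_i$ are independent given the past,
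$$\mathbf Eg_i(x_i)\le2(1+\sigma^2)\,\mathbf E[F_i(\pi_{i-1})-F_{i-1}(\pi_{i-1})].\tag{9}$$

Put $d_i=\pi_i-\pi_{i-1}$. The second derivative of $t\mapsto F_i(\pi_{i-1}+td_i)$ on $[0,1]$ has absolute value at most $r^2B\|d_i\|_1^2$. Its first derivative at zero has mean zero, because $F_i$ is fixed and $d_i$ has mean zero given the past and $x_i$. Taylor's theorem and Pinsker's inequality give
$$\mathbf EF_i(\pi_{i-1})\le\mathbf EF_i(\pi_i)+r^2B\,\mathbf E\,\mathrm{KL}(\pi_i\|\pi_{i-1}).$$
Each expected divergence equals the expected decrease in posterior entropy, so their sum is at most $H$. Substitute into (9) and telescope. ∎

*Proof of Theorem 2.* Since $g_i(x)=|P_{U_i}a_x|^2$, (4) gives $s(U_i)\le\sigma^{-2}\sum_{x\in Q}g_i(x)$. The same multiset $Q$ appears at every iteration. For the final scores $G$, we obtain
$$\sum_{i=1}^ns(U_i)\le T\sigma^{-2}\max_xG(x).$$
We have $e^g\le1+2g$ on $[0,1]$. At iteration $i$, the quantity $\log\sum_xe^{G(x)}$ therefore increases by at most twice the average of $g_i$ under the distribution of $x_i$. Thus
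$$\mathbf E\max_xG(x)\le\log N+2\,\mathbf E\sum_ig_i(x_i).$$
The Bayes error $\mathbf Ee_i$ is nonincreasing in $i$. Averaging Lemma 4 and applying Lemma 5,
$$\mathbf Ee_n\le2\alpha+\varepsilon+\frac{136\,T}{n\sigma^2}\Big(\log N+4(1+\sigma^2)B(1+256k^2H)\Big).$$
This is the stated bound. ∎

*Proof of Corollary 2.* Run the policy $t$ times with fresh noise and randomness. Return a set if a strict majority of runs return it, and otherwise abstain. By Hoeffding's inequality, a wrong set is returned with probability at most $e^{-0.32t}$.

Outside a set of functions of prior probability at most $5\alpha$, each run abstains with probability at most $1/5$. It is then correct with probability at least $7/10$. The new policy therefore abstains with probability at most $5\alpha+e^{-0.08t}$.

Take $t$ to be a sufficiently large constant times $k\log(N\Lambda/\varepsilon)$. Then $e^{-0.08t}\le\varepsilon/2$. Since $1+tT/\sigma^2\le t\Lambda$ and $k\le N$, Theorem 2 applies with budget $tT$. ∎

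## D Proofs of Proposition 1 and Theorem 3

### D.1 Proof of Proposition 1

(a) Take independent values on $\{0,\dots,N-1\}$, with variance $1/2$ at $0$ and variance $1$ elsewhere. Return $\{0,j\}$ when $f(0)$ lies in the $j$th of $N-1$ equiprobable intervals. Every output contains $0$, so the target is complement-independent. PS-BAX does not evaluate $0$ until a sampled label $j$ repeats. After $n$ evaluations, it succeeds with probability at most $(n^2+1)/(N-1)$.

(b) This example adapts the informative suboptimal arm of [14]. For independent standard normals $z,w$ and small $\omega>0$, set
$$f(1)=(z+\omega w)/2,\qquad f(2)=(z-\omega w)/2,\qquad f(3)=w.$$
The target is the maximizer over $\{1,2\}$, which is determined by the sign of $w$. A constant number of evaluations at $3$ gives error below $0.01$, regardless of $\omega$.

PS-BAX never evaluates $3$. At $\omega=0$, the information about either $f(1)$ or $f(2)$ is zero at point $3$ and positive at point $1$. These scores are continuous in $\omega$, and there are finitely many designs of length at most $n$. For small $\omega$, INFO-BAX therefore also avoids $3$ for $n$ steps. The observations then carry at most $n\omega^2/8$ nats about $w$, so the error tends to $1/2$ as $\omega\to0$. ∎

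### D.2 Proof of Theorem 3(a)

In both parts, Algorithm 1 draws at least $N$ samples, since $L\ge N$. List them in the order drawn. Each of the first $N$ is marginally distributed as the prior.

**Construction.** The domain consists of a point $\circ$ and the *leaves* $x\in\{0,1\}^\ell$. Take independent standard normals $w$ and $z_u$, with one $z_u$ for each nonempty prefix $u$ of a leaf. Set
$$f(\circ)=w,\qquad f(x)=b_xw+\ell^{-5}\sum_{i=1}^\ell8^{-i}z_{x_1\dots x_i},\qquad b_x=\sum_{i=1}^\ell x_i4^{-i}.$$
Identify strings of length $i$ with the level-$i$ dyadic subintervals of $[-\ell,\ell]$. A number in $[-\ell,\ell]$ is *safe* if, for every $1\le i\le\ell$, it is farther than $2^{-i}\ell^{-3}$ from all level-$i$ endpoints.

A function $h$ *violates* a pair of leaves $x,x'$ that first differ at position $i$ if
$$|h(x)-h(x')-(b_x-b_{x'})h(\circ)|>3\ell^{-4}8^{-i}.$$
If some pair is violated, return $\{\circ,x,x'\}$ for the first such pair in a fixed order. Otherwise return the single leaf whose interval contains $h(\circ)$ if this number is safe, and $\{\circ\}$ if it is not.

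Suppose $h,h'$ agree on their outputs. If either output contains $\circ$, the functions have the same value there. They also have the same first violated pair, or both have none, so their outputs coincide. Otherwise both outputs are leaves. If these first differ at position $i$, then $|b_x-b_{x'}|\ge\frac23 4^{-i}$, and so $|h(\circ)-h'(\circ)|\le9\ell^{-4}2^{-i}$. This contradicts safety for $\ell>9$. The target is therefore complement-independent.

**Parameters.** A violation by $f$ requires some $|z_u|>\ell$. Evaluating $\circ$ alone thus gives error at most $2^{\ell+1}e^{-\ell^2/2}\le e^{-\ell^2/4}$.

A standard normal is within distance $a$ of a grid of spacing $d$ with probability at most $2a(1+1/d)$. Summing over levels, the output contains $\circ$ with probability $O(\ell^{-3})$.

The vector $(w,(f(x)-b_xw)_x)$ has covariance at least $\ell^{-10}64^{-\ell}I$. It is obtained from $f$ by a linear map of norm at most $1+\sqrt N$. Hence $\log(1/\lambda)=O(\ell)$.

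**Lower bound.** With probability $1-O(\ell^{-2})$, the first $\ell$ sampled outputs are all single leaves. Suppose the first $j\le\ell$ are leaves with distinct prefixes of length $t$. For these leaves, make the following changes:

- increase $w$ by one;
- decrease $z_{x_1\dots x_i}$ by $\ell^5x_i2^i$, once for each prefix of length $i<t$;
- decrease $z_{x_1\dots x_t}$ by $\ell^58^t\sum_{i\ge t}x_i4^{-i}$.

This preserves all observations, and the change has squared norm at most $4\ell^{11}4^t$. The posterior standard deviation of $w$ is therefore at least $2^{-t}\ell^{-6}$.

Put $D=\lceil10\log_2\ell\rceil$, and suppose $t+D\le\ell$. The next sampled value of $w$ falls in the level-$(t+D)$ interval of an earlier leaf with probability at most
$$j\cdot2\ell\,2^{-t-D}\cdot2^t\ell^6/\sqrt{2\pi}\le\ell^{-2}.$$
By induction from $j=t=1$, the first $\lfloor\ell/D\rfloor$ outputs are distinct leaves with probability $1-O(1/\ell)$. The prior is nonsingular, so each causes an evaluation. ∎

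### D.3 Proof of Theorem 3(b)

**Construction.** We use families of concurrent lines, in the spirit of Kakeya and Nikodym constructions. The scale of $f$ is irrelevant when $\sigma=0$. Put
$$q=\lceil10\ell/\delta\rceil,\qquad k=\ell(q^3+1),\qquad\kappa=4^\ell kq.$$
There are $\ell$ domain points with independent standard normal values $w_1,\dots,w_\ell$.

Each sign vector $u\in\{\pm1\}^\ell$ has $k$ *bushes* $\beta=(u,i,d)$, where $1\le i\le\ell$ and $d\in\{-u_ij/q^2:0\le j\le q^3\}$. Each bush has its own independent $z_\beta\sim\mathcal N(0,\kappa^2)$ and consists of points with values
$$f(\beta,t)=z_\beta+\frac{t(w_i-d)}{2q^2},\qquad t=0,\dots,2q^3.$$
A point *fires* if its value is within $1/(2q)$ of an integer. A sign vector is *active* if each of its bushes has a firing point.

For the first active sign vector, return the first firing point of each of its bushes. If none is active, return $\emptyset$. If two functions agree on their outputs, the points of each output fire for both. The two outputs must then coincide, so the target is complement-independent.

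**A fast policy.** With probability at least $1-\ell/q$, all $|w_i|$ lie in $[1/q,q]$. On this event, the values in every bush of $u=\operatorname{sign}(w)$ form a progression with steps at most $1/q$ and total length at least one. This sign vector is therefore active.

If $u_i$ has the wrong sign and $|w_i|\le q$, one of the corresponding bushes has $|w_i-d|\le q^{-2}$. It contains a firing point only if $z_\beta$ is within $3/(2q)$ of an integer, which has probability at most $6/q$. On the same event, some other sign vector is thus active with probability at most
$$(1+6/q)^\ell-1\le7\ell/q.$$
Evaluate all $w_i$ and the point $t=0$ in each bush of $\operatorname{sign}(w)$. This determines every value in those bushes. It uses $\ell+k$ evaluations and has error at most $8\ell/q\le\delta$.

The same estimates show that any fixed sign vector is active with prior probability at most $(1/2+7/q)^\ell\le2\cdot2^{-\ell}$.

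**Parameters.** Clearly $\log N=O(\ell+\log q)$. The feature vectors are $e_i$ and $\kappa e_\beta+te_i/(2q^2)$, where the $e$'s are orthonormal. Different indices $i$ give orthogonal blocks, so consider a subset of one block.

If it contains neither $e_i$ nor two points of one bush, its Gram matrix is at least $\kappa^2I$. Otherwise take $v$ in its span with $\sum_x\langle a_x,v\rangle^2\le1$. Then $|v_i|\le4q^2$, and hence $|v_\beta|\le(1+4q^3)/\kappa\le1$ for every bush it meets. Thus $|v|^2\le16q^4+N$. All variances are at most $2\kappa^2$, so
$$1/\lambda\le2\kappa^2(16q^4+N).$$

**Lower bound.** Follow the first $n=\lfloor2^{\ell/2}/10\rfloor$ samples, stopping if a sampled sign vector repeats. Until then, every observation contains a different $z_\beta$, and its coefficient on $w$ is at most $q$. The history carries at most $nkq^2/(2\kappa^2)$ nats about $w$. By Pinsker's inequality, the posterior of $w$ is within $2^{-\ell}$ of its prior in expected total variation.

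When a sign vector is first sampled, its variables $z_\beta$ are independent of $w$ and the history. For each $j$, the probability that sample $j$ has a new sign vector that is active for the true $f$ is therefore at most $3\cdot2^{-\ell}$.

A sample can repeat an earlier sign vector only if that vector is active for the sample. Given the history, the sample has the same law as $f$. A repeat among the first $n$ samples therefore has probability at most $3n^22^{-\ell}\le0.03$.

Each sampled output is nonempty with probability at least $0.9$, and each new sign vector causes evaluations. Hence $\mathbf ER\ge0.87\,n=\Omega(2^{\ell/2})$. ∎
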